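# Exact Recovery in the Sparse Interactive Model: An Effective Dimension in Place of the Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Liang, Sun and Bi complete a rank-$r$ matrix $F=X^TG_0Y$, with $a$ row features and $b$ column features, by minimizing $\|X^TGY\|_*+\lambda\|G\|_1$. Their sample bound is linear in $a+b$ however sparse $G_0$ is. For every $0<\lambda\le1$ and all normalized feature matrices of full row rank, we prove a bound with one logarithm in which an effective dimension replaces $a+b$. For orthonormal features with bounded entries, bounded coherence and a suitable $\lambda$, the bound is $O((rk+s)\log(ab))$, where $G_0$ has $s$ nonzero entries within $k$ rows and $k$ columns. In explicit parameter ranges, both terms of the general bound are necessary for this program. We also give incoherent orthonormal features on which the bound is polynomially below what either penalty needs alone.

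The paper has three parts. Section 1 states the recovery theorem, relates it to earlier work and proves it. Section 2 contains the lower bounds. Section 3 compares the program with those that use a single penalty.

## 1 Exact Recovery Sampling Complexity

Let $X\in\mathbb R^{a\times m}$ and $Y\in\mathbb R^{b\times n}$ have rows $\phi_\alpha$ and $\psi_\beta$ of Euclidean norm at most one. Fix $G_0\neq0$, with support $S$ of size $s$. The features $\phi_\alpha,\psi_\beta$ with $(\alpha,\beta)\in S$ are *active*. Let $F=X^TG_0Y$ have rank $r$ and singular vectors $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$. Put $P_U=UU^T$ and $P_V=VV^T$.

The list $\Omega$ consists of independent uniform positions. We study the program analysed in [1, Theorem 1]:

$$\min_G\ f(G)=\|X^TGY\|_*+\lambda\|G\|_1\quad\text{subject to}\quad (X^TGY)_{ij}=F_{ij},\ \ (i,j)\in\Omega. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The letters $c,C$ denote positive absolute constants. Position $(i,j)$ is represented by $x=\sqrt m\,e_i$ and $y=\sqrt n\,e_j$. For a uniform position, $x$ and $y$ are independent, $\mathbb Exx^T=I$ and $\mathbb Eyy^T=I$. For any matrix $W$, define

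$$\operatorname{coh}(W)=\max_{u,v}\ \max\{|Wv|^2,\ |W^Tu|^2,\ |u^TWv|\},$$

where $u,v$ range over such scaled basis vectors of the appropriate dimensions.

**Identifiability.** We assume that the matrices $\phi_\alpha\psi_\beta^T$, $(\alpha,\beta)\in S$, are linearly independent. We also assume that, for some $\Gamma$, the matrix $X\Gamma Y^T$ equals $\operatorname{sgn}(G_0)$ on $S$ and has entries of modulus at most $1/2$ elsewhere. Both assumptions hold whenever $X$ and $Y$ have full row rank, with $\Gamma=X^\dagger\operatorname{sgn}(G_0)(Y^\dagger)^T$. Set

$$W_0=UV^T+\lambda\Gamma .$$

**Splittings.** A *splitting* is a pair $P\in\mathbb R^{m\times m}$, $Q\in\mathbb R^{n\times n}$ such that

- $\|P\|,\|Q\|\le2$;
- the ranges of $P$ and $Q$ lie in the row spaces of $X$ and $Y$, respectively;
- $P^T\phi_\alpha=\phi_\alpha$ and $Q^T\psi_\beta=\psi_\beta$ for all active features.

Orthogonal projections onto the spans of any feature sets containing the active ones are an example. A row $x$ is *relevant* if one of $U^Tx$, $P^Tx$, $W_0^Tx$ is nonzero. A column $y$ is relevant if one of $V^Ty$, $Q^Ty$, $W_0y$ is nonzero.

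**Theorem 1.** *Assume identifiability, and let $0<\lambda\le1$ and $0<\delta<1$. Suppose that, for some splitting,*

$$\operatorname{coh}(P_U),\ \operatorname{coh}(P_V),\ \operatorname{coh}(W_0)\le M,\qquad \operatorname{coh}(P),\ \operatorname{coh}(Q)\le D,$$

$$\|X(I-P)x\|_\infty\le K,\quad \|Y(I-Q)y\|_\infty\le K\qquad\text{for all relevant }x,y.$$

*Put $\Theta=D+K^2/\lambda^2$ and $\nu=M\Theta$. Then $G_0$ is the unique minimizer of (1) with probability at least $1-\delta$, provided that*

$$|\Omega|\ \ge\ C\,\nu\log\frac{3ab\nu}{\delta}.$$

We call $\Theta$ the effective dimension. The splitting is not an input to (1), so the program attains the bound for the best splitting. Two special cases follow.

**Corollary 1.** *Let $X,Y$ have orthonormal rows. Let $\mu_0,\mu_{XY}$ be the smallest numbers with $|U^Tx|^2,|V^Ty|^2\le\mu_0r$, $|Xx|^2\le\mu_{XY}a$ and $|Yy|^2\le\mu_{XY}b$ for all $x,y$. If $0<\lambda\sqrt s\le \mu_0r/(\mu_{XY}(a+b))$, then Theorem 1 applies with $\nu=4\mu_0\mu_{XY}\,r(a+b)$.*

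*Proof.* Take $P=X^TX$, $Q=Y^TY$, $K=0$ and $D=\mu_{XY}(a+b)\ge\mu_0r$. We have $|\Gamma y|,|\Gamma^Tx|\le\sqrt{sD}$ and $|x^T\Gamma y|\le\sqrt s\,D$. Hence $M=4\mu_0r$ is admissible. ∎

**Corollary 2.** *Let $X,Y$ have orthonormal rows, with $\|Xx\|_\infty,\|Yy\|_\infty\le K_0$ for all $x,y$. Suppose that $S$ lies within $k$ rows and $k$ columns. Take $\lambda=\sqrt{r/s}$ and write $M=\mu r$. Then Theorem 1 applies with $\nu=\mu K_0^2(rk+s)$.*

*Proof.* Since $r\le s$, we have $\lambda\le1$. Projecting onto the active features gives $D=K_0^2k$ and $K=K_0$. ∎

In Corollary 2, the averages of $|U^Tx|^2$, $|W_0y|^2$ and $(x^TW_0y)^2$ are at most $4r$. Thus $\mu$ is a coherence parameter of the usual kind.

Splittings that are not projections can absorb outliers. Let $1\le h\le d$ and

$$Xx=\Big(\xi,\ \frac{\chi+\sigma\sqrt h\,e_\iota}{\sqrt{1+h/d}}\Big),$$

where the rows of $F$ are indexed by all $\xi\in\{\pm1\}^k$, $\chi\in\{\pm1\}^d$, $\sigma=\pm1$ and $\iota\in[d]$. Suppose that only the first $k$ features are active. Obtain $X_1$ by deleting $\chi$ from this formula, and take $P=X^TX_1$. Then $X_1X_1^T\preceq\operatorname{diag}(I_k,\frac hdI_d)$, so $\operatorname{coh}(P)\le k+4h$ and $\|X(I-P)x\|_\infty\le1$. With $Y=X$, this gives $\Theta\le k+4h+\lambda^{-2}$. Projecting onto the active features would give order $k+h\lambda^{-2}$.

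**Earlier work.** Theorem 1 of [1], which builds on Xu, Jin and Zhou [2], asks for order

$$\sigma\bar\mu\max(\mu_1,\bar\mu)\,r(a+b)\,(1+\log(a/r))\log N$$

entries. Here $N$ is the matrix size, $\bar\mu=\max(\mu_0,\mu_{XY})$, $\mu_1$ is the joint coherence, and $\sigma$ is a further feature parameter. It assumes orthonormal features, and its proof restricts $\lambda\|G_0\|_1$ through an unspecified constant.

For the nuclear norm alone, Chen [3] removed $\mu_1$, and Ledent et al. [4] treated features that are not orthonormal. Yang and Ma [5] analyse a nonconvex method. All these bounds are at least linear in the number of features. Without side information, Hariri [6] and Yan et al. [7] proved the optimal rate $O(\mu_0rN\log N)$. Corollary 1 gives this rate for (1) when $X=Y=I$.

For the $\ell_1$ norm alone, Candès and Plan [8] give $O(K_0^4s\log(ab))$ in the setting of Corollary 2. That bound can be the smaller one, for example when $K_0=O(1)$ and $rk\gg s$. Oymak et al. [9] prove lower bounds for Gaussian and several other ensembles, under which a combination of norms does no better than the best single norm. Section 3 gives features for which Theorem 1 improves on any valid bound for either single norm.

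Our certificate is the U-statistic version of Gross's golfing scheme [10] due to Yan et al. [7]. The random batches, the choice of moment orders and the mixed residual norm also follow [7], which draws on [3, 11]. Entrywise control of a golfing certificate appears in [8]. The new ingredient is the splitting. It assigns one part of the sampling error to the nuclear norm and the rest to the $\ell_1$ norm. The resulting residual map contracts with far fewer samples than the tangent space of the full feature model may require.

**Deterministic conditions.** We prove Theorem 1 from two conditions, A1 and A2. Lemma 1 shows that they imply recovery, and Lemmas 2 and 6 show that they hold with high probability.

Put $P_{T^\perp}Z=(I-P_U)Z(I-P_V)$ and $P_T=I-P_{T^\perp}$. The columns of $U$ and $V$ lie in the spans of the active features, so $P^TU=U$ and $Q^TV=V$. Define

$$LZ=P_T(PZQ^T)=P_UZQ^T+(I-P_U)PZP_V, \tag{2}$$

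$$\mathcal N(Z)=\max\big\{\|PZQ^T\|,\ \lambda^{-1}\|X(Z-PZQ^T)Y^T\|_\infty\big\}.$$

The map $L$ need not be a projection. Its range $\mathcal R$ consists of matrices of the form $X^T\Delta Y$, so $\dim\mathcal R\le ab$. Let $P_{\mathcal R}$ be the orthogonal projection onto it.

For $\Delta\in\mathbb R^{a\times b}$, write

$$E=X^T\Delta Y,\qquad \rho(\Delta)=\|P_{T^\perp}E\|_*+\lambda\|\Delta_{S^c}\|_1.$$

We have $Z-LZ=P_{T^\perp}(PZQ^T)+(Z-PZQ^T)$, and $X(Z-PZQ^T)Y^T$ vanishes on $S$. Therefore

$$|\langle Z-LZ,E\rangle|\le\mathcal N(Z)\,\rho(\Delta)\qquad\text{for all }Z,\Delta. \tag{3}$$

**Lemma 1.** *Suppose that the following hold for some $\zeta>0$.*

**A1.** *Whenever $E=X^T\Delta Y$ vanishes on $\Omega$, we have $\|P_{\mathcal R}E\|_F\le\zeta\rho(\Delta)$.*

**A2.** *We can write $W_0=H+(Z-LZ)+W'$, where $H$ is supported on $\Omega$, $\mathcal N(Z)\le1/8$, $W'\in\mathcal R$ and $\|W'\|_F\le1/(8\zeta)$.*

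*Then $G_0$ is the unique minimizer of (1).*

*Proof.* Let $G_0+\Delta$ be feasible, so that $\langle H,E\rangle=0$. The subgradient inequalities for the two norms give

$$f(G_0+\Delta)-f(G_0)\ge\langle UV^T,E\rangle+\lambda\langle\operatorname{sgn}G_0,\Delta\rangle+\rho(\Delta)\ge\langle W_0,E\rangle+\tfrac12\rho(\Delta).$$

The second step uses $\langle\Gamma,E\rangle\le\langle\operatorname{sgn}G_0,\Delta\rangle+\frac12\|\Delta_{S^c}\|_1$. By (3), A1 and A2, we have $|\langle W_0,E\rangle|\le\rho(\Delta)/4$. So the objective increases strictly unless $\rho(\Delta)=0$.

If $\rho(\Delta)=0$, then (3) with $Z=E$ gives $\|E\|_F^2=\langle LE,E\rangle$, which is zero by A1. Also $\Delta$ is supported on $S$. Linear independence then gives $\Delta=0$. ∎

### 1.1 A1 holds with high probability

Let $p=\lceil\log(3ab\nu/\delta)\rceil$ and $\gamma=e^{-6}$. Since $P_U=P_UP$ and $P_V=P_VQ$,

$$|P_Ux|^2,\ |P_Vy|^2\le\min(M,D). \tag{4}$$

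In particular $M,D\ge1$ and $p\ge2$.

For the $t$-th observation, put $\mathcal D_tW=W-(x_t^TWy_t)x_ty_t^T$. This operator has mean zero. For $1\le j\le p$, let $\mathcal Z_j$ be the average of

$$\mathcal D_{t_j}L\,\mathcal D_{t_{j-1}}\cdots L\,\mathcal D_{t_1}$$

over all ordered tuples of distinct observation indices. Set $\mathcal Z=\sum_{j=1}^p\mathcal Z_j$ and $\Phi=L\mathcal Z_p$.

The outputs of $I-\mathcal D_t$ are supported on $\Omega$. Hence so are $W-\mathcal Z_1W$ and $L\mathcal Z_{j-1}W-\mathcal Z_jW$ for $j\ge2$. Adding these matrices gives, for every $W$,

$$W=H(W)+(I-L)\mathcal ZW+\Phi W,\qquad H(W)\text{ supported on }\Omega. \tag{5}$$

Call $W$ *local* if all its nonzero entries lie in relevant rows and relevant columns. The matrix $W_0$ is local, and by (2) so is every element of $\mathcal R$. For $q\ge2$, define a norm by

$$[W]_q^q=M^{1-q/2}\,\mathbb E|x^TWy|^q+\mathbb E|Wy|^q+\mathbb E|W^Tx|^q,$$

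where the expectations are over a fresh uniform position. Note that $[W]_2^2=3\|W\|_F^2$.

**Lemma 2.** *Under the hypotheses of Theorem 1, A1 holds with $\zeta=2e^{2p}$ with probability at least $1-2e^{-2p}$.*

This rests on the following moment bounds, which are proved at the end of the subsection.

**Lemma 3.** *Under the hypotheses of Theorem 1, let $W$ be fixed and local, $1\le j\le p$ and $2\le q\le2p/j$. Then*

$$\mathbb E[L\mathcal Z_jW]_q^q\le\gamma^{jq}[W]_q^q,\qquad \mathbb E\,\mathcal N(\mathcal Z_jW)^q\le\gamma^{jq}\,ab\,\Theta M^{-q/2}[W]_q^q.$$

*Proof of Lemma 2.* Let $(B_i)$ be an orthonormal basis of $\mathcal R$. Lemma 3 with $q=2$ and Minkowski's inequality give

$$\mathbb E\sum_i\|\Phi B_i\|_F^2\le ab\,\gamma^{2p},\qquad \mathbb E\sum_i\mathcal N(\mathcal ZB_i)^2\le3(ab)^2\Theta\Big(\sum_{j\ge1}\gamma^j\Big)^2\le e^{2p}.$$

By Markov's inequality, with probability at least $1-2e^{-2p}$ the two sums are at most $1/4$ and $e^{4p}$. On this event, Cauchy–Schwarz gives

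$$\|\Phi W\|_F\le\tfrac12\|W\|_F,\qquad\mathcal N(\mathcal ZW)\le e^{2p}\|W\|_F\qquad\text{for all }W\in\mathcal R.$$

Let $E$ vanish on $\Omega$ and take $W=P_{\mathcal R}E$. Pair (5) with $E$, and use (3) and $\Phi W\in\mathcal R$. This gives

$$\|W\|_F^2\le e^{2p}\|W\|_F\,\rho(\Delta)+\tfrac12\|W\|_F^2,$$

which is A1. ∎

The only external inequality needed for Lemma 3 is the noncommutative Rosenthal inequality of Junge and Zeng [12, Theorem 0.4]. We use it in the following form, where $\|\cdot\|_{S_q}$ is the Schatten norm.

**Lemma 4.** *Let $\Xi_1,\dots,\Xi_\ell$ be independent copies of a bounded random matrix $\Xi$, and let $q\ge2$. Put*

$$\mathcal V=\operatorname{tr}\big[(\mathbb E\,\Xi\Xi^T)^{q/2}\big]+\operatorname{tr}\big[(\mathbb E\,\Xi^T\Xi)^{q/2}\big],\qquad\mathcal J=\mathbb E\|\Xi\|_{S_q}^q.$$

*Then*

$$\mathbb E\Big\|\frac1\ell\sum_t(\Xi_t-\mathbb E\Xi)\Big\|_{S_q}^q\le C^q\Big[(q/\ell)^{q/2}\,\mathcal V+(q/\ell)^{q-1}\mathcal J\Big].$$

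The cited theorem concerns centered summands and has coefficients $C\sqrt q$ and $Cq$. Our form follows because centering decreases the second-moment matrices, centering multiplies $\mathcal J$ by at most $2^q$, and $q\le2^q$. Rectangular matrices are padded with zeros. For scalar or vector $\Xi$, we have $\mathcal V\le2(\mathbb E|\Xi|^2)^{q/2}$.

**Lemma 5.** *Let $\mathcal D$ be the average of $\ell$ independent operators $\mathcal D_t$. Let $q\ge2$, and suppose that $\eta=(q\nu/\ell)^{1/2}\le1$. For every fixed local $W$,*

$$\mathbb E[L\mathcal DW]_q^q\le(C\eta)^q[W]_q^q,\qquad\mathbb E\,\mathcal N(\mathcal DW)^q\le(C\eta)^q\,ab\,\Theta M^{-q/2}[W]_q^q.$$

*Proof.* Normalize $[W]_q=1$. Write $w=x^TWy$, and let $(x',y',w')$ be an independent copy of $(x,y,w)$. Then

$$\mathbb E|w|^q\le M^{q/2-1},\qquad\mathbb E|Wy|^q\le1,\qquad\mathbb E|W^Tx|^q\le1.$$

Lemma 4 yields the bound $(C\eta)^q\theta$ whenever

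$$\mathcal V\le C^q\nu^{q/2}\theta\quad\text{and}\quad\mathcal J\le C^q\nu^{q-1}\theta. \tag{6}$$

This remains true when all three quantities are averaged over an additional parameter.

We use two consequences of Hölder's inequality. For nonnegative $g$ and $\kappa$,

$$(\mathbb E\,\kappa g)^{q/2}\le(\mathbb E\kappa)^{q/2-1}\,\mathbb E\,\kappa g^{q/2}. \tag{7}$$

If a kernel $\kappa(z,z')\ge0$ satisfies $\mathbb E_z\kappa\le\Lambda$ and $\mathbb E_{z'}\kappa\le\Lambda$ everywhere, then (7) gives

$$\mathbb E_z\big(\mathbb E_{z'}\kappa(z,z')g(z')\big)^{q/2}\le\Lambda^{q/2}\,\mathbb Eg^{q/2}. \tag{8}$$

Take $\Lambda=9MD\le9\nu$. We verify (6) in four cases.

*Entries of $L\mathcal DW$.* Fix $(x,y)$ and let $\Xi=w'\,x^TL(x'y'^T)y$. Then $\Xi^2=w'^2\kappa$, where

$$\kappa=\big[(x^TP_Ux')(y^TQy')+(x^T(P-P_U)x')(y^TP_Vy')\big]^2.$$

By (4), $\kappa\le(3MD)^2$. Its two marginals satisfy

$$\mathbb E_{x,y}\kappa=\|L(x'y'^T)\|_F^2\le2MD,$$

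$$\mathbb E_{x',y'}\kappa=\|P_Ux(Q^Ty)^T+(P^Tx-P_Ux)(P_Vy)^T\|_F^2\le9MD.$$

After averaging over $(x,y)$, (8) gives $\mathcal V\le2\Lambda^{q/2}M^{q/2-1}$. The inequality $\kappa^{q/2}\le\Lambda^{q-2}\kappa$ gives $\mathcal J\le\Lambda^{q-1}M^{q/2-1}$. Thus (6) holds with $\theta=M^{q/2-1}$.

*Columns and rows of $L\mathcal DW$.* Fix $y$ and let $\Xi=w'L(x'y'^T)y$. The two terms of (2) have orthogonal column spaces. Hence $|\Xi|^2\le w'^2\kappa_1(y,y')$, where

$$\kappa_1=M(y^TQy')^2+D(y^TP_Vy')^2.$$

Both marginals of $\kappa_1$ are at most $2MD$. By (4), $\kappa_1\le2MD^2\le\Lambda D$. Since $\mathbb E_{x'}w'^2=|Wy'|^2$, averaging over $y$ and using (8) gives

$$\mathcal V\le2\Lambda^{q/2},\qquad\mathcal J\le(\Lambda D)^{q/2-1}\Lambda M^{q/2-1}\le\Lambda^{q-1}.$$

Thus (6) holds with $\theta=1$. Rows are handled in the same way, using $LZ=PZP_V+P_UZQ^T(I-P_V)$. This proves the first assertion.

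*The spectral part of $\mathcal N$.* Let $\Xi=w\,Px(Qy)^T$. Then

$$\mathbb E\,\Xi\Xi^T\preceq D\,A,\qquad A=\mathbb E\big[|W^Tx|^2\,Px(Px)^T\big].$$

For a unit eigenvector $v$ of $A$, apply (7) with $\kappa=(v^TPx)^2$, whose mean is at most $4$. Summing over an orthonormal eigenbasis gives

$$\operatorname{tr}A^{q/2}\le2^q\,\mathbb E\big[|W^Tx|^q|Px|^2\big]\le2^qD.$$

The matrix $\mathbb E\,\Xi^T\Xi$ is treated symmetrically. Hence

$$\mathcal V\le C^q\Theta^{q/2+1},\qquad\mathcal J\le C^q\Theta^qM^{q/2-1}. \tag{9}$$

This is (6) with $\theta=\Theta M^{-q/2}$.

*The entrywise part of $\mathcal N$.* Fix features $\phi,\psi$, and put $\tilde\phi=(I-P^T)\phi$ and $\tilde\psi=(I-Q^T)\psi$. Then

$$\phi^T(Z-PZQ^T)\psi=\tilde\phi^TZ\psi+(P^T\phi)^TZ\tilde\psi.$$

For the first term, take $\Xi=\lambda^{-1}w(x^T\tilde\phi)(y^T\psi)$. Since $W$ is local, only relevant $x,y$ contribute. For these, $|x^T\tilde\phi|/\lambda\le\sqrt\Theta$. Also $|y^T\psi|\le\sqrt D+K\le\sqrt{2\Theta}$, because $\lambda\le1$. This gives the bound on $\mathcal J$ in (9). By (7) and $\mathbb E(y^T\psi)^2\le1$,

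$$(\mathbb E\,\Xi^2)^{q/2}\le\Theta^{q/2}\big(\mathbb E\big[|Wy|^2(y^T\psi)^2\big]\big)^{q/2}\le2\Theta^{q/2+1}.$$

So (9) holds. For the second term, exchange the roles of $x$ and $y$, and use $|x^TP^T\phi|\le\sqrt D$ and $\mathbb E(x^TP^T\phi)^2\le4$.

Finally, bound $\mathcal N^q$ by the sum of the $q$-th powers of its $ab+1$ components. This proves the second assertion. ∎

*Proof of Lemma 3.* Let $\ell=\lfloor|\Omega|/j\rfloor\ge|\Omega|/(2j)$. Permute the observations uniformly at random, and form $j$ disjoint batches of size $\ell$. Let $\mathcal D^{(1)},\dots,\mathcal D^{(j)}$ be the batch averages of the $\mathcal D_t$. By multilinearity, the expectation of

$$\mathcal D^{(j)}L\,\mathcal D^{(j-1)}\cdots L\,\mathcal D^{(1)}W$$

over the permutation is $\mathcal Z_jW$. By Jensen's inequality, it suffices to prove both bounds for this product with the permutation fixed.

The batches are then independent, and the input to each batch is local. Moreover $\eta^2=q\nu/\ell\le4p\nu/|\Omega|$. If the constant in Theorem 1 is large enough, then $\eta\le1$ and the factor $C\eta$ in Lemma 5 is at most $\gamma$. Apply Lemma 5 to the last batch, conditionally on the others. Then apply its first assertion to each remaining batch. ∎

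### 1.2 A2 holds with high probability

We now apply (5) to $W_0$, with a different moment order for each $\mathcal Z_j$.

**Lemma 6.** *Under the hypotheses of Theorem 1, A2 holds with $\zeta=2e^{2p}$ with probability at least $1-(p+1)e^{-2p}$.*

*Proof.* Take $Z=\mathcal ZW_0$ and $W'=\Phi W_0$. The definition of $M$ gives $[W_0]_q^q\le3M^{1+q/2}$. With $q=2p/j$, Lemma 3 yields

$$\big(\mathbb E\,\mathcal N(\mathcal Z_jW_0)^q\big)^{1/q}\le\gamma^j(3ab\nu)^{1/q}\le\gamma^je^{j/2}.$$

By Markov's inequality, $\mathcal N(\mathcal Z_jW_0)>\gamma^je^{3j/2}$ has probability at most $e^{-jq}=e^{-2p}$. Outside these $p$ events,

$$\mathcal N(Z)\le\sum_{j\ge1}e^{-9j/2}<\tfrac18.$$

Next, $\|W_0\|_F^2\le M\le e^p$, so Lemma 3 gives $\mathbb E\|W'\|_F^2\le\gamma^{2p}e^p$. With probability at least $1-e^{-2p}$, therefore, $\|W'\|_F\le e^{-9p/2}\le1/(16e^{2p})$. ∎

*Proof of Theorem 1.* By Lemmas 2 and 6, the probability that A1 or A2 fails is at most $(p+3)e^{-2p}\le e^{-p}\le\delta$. Lemma 1 completes the proof. ∎

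## 2 Lower Bounds on the Sampling Complexity

This section shows that (1) needs both terms of $\nu=MD+MK^2/\lambda^2$, each with a logarithm. The bounds are worst-case statements in the ranges given.

**Theorem 2.** *Let $r\le M\le D$ be positive integers and let $\lambda>0$. In each case below there is a rank-$r$ instance with orthonormal features that satisfies the conditions of Theorem 1 with parameters $(4M,D,K)$, and on which $G_0$ fails to minimize (1) with probability at least $1/2$.*

*(i) $K=0$, $D\ge4$, $r$ divides $D$, $\lambda\le\sqrt{r/D}$, and*

$$|\Omega|\le\tfrac14MD\log D.$$

*Here $a=r$ and $b=D$.*

*(ii) $K>0$, $r\max(2,\lceil K^2\rceil)\le M$, $\lambda\le\min(1,K)/60$, $d\ge(MK^2/\lambda^4)^4$ is an integer, and*

$$|\Omega|\le c\,MK^2\lambda^{-2}\log d.$$

*Here $a=r+d$ and $b=r$.*

For constant $\delta$, case (i) matches Theorem 1 up to a constant factor. So does case (ii) when $D\le K^2/\lambda^2$. Case (i) is a coupon-collector argument as in [11]. Case (ii) exploits the $\ell_1$ quotient property of random sign matrices [13]. We prove the version we need directly, with a Riesz product.

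*Proof of (i).* Take $X=[I_r\ 0]\in\mathbb R^{r\times M}$ and $Y=I_D$. Let the rows of $G_0$ be the indicators of $r$ disjoint sets of size $D/r$. Then $W_0=(1+\lambda\sqrt{D/r})UV^T$. The splitting $P=X^TX$, $Q=I$ has the stated parameters.

If one of the $D$ nonzero entries is unobserved, setting it to zero preserves feasibility and decreases both norms. Each such entry is missed with probability

$$(1-1/(MD))^{|\Omega|}\ge D^{-1/2}.$$

These events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none occurs is at most $D^{-1/2}\le1/2$. ∎

*Proof of (ii).* Put $N_0=\max(2,\lceil K^2\rceil)$. Index the rows of $F$ by a type in $[N_0]$ and sign vectors $\xi\in\{\pm1\}^r$, $\chi\in\{\pm1\}^d$. Set

$$Xx=\begin{cases}\big(\sqrt{N_0}\,\xi,\ K\chi\big)&\text{for type }1,\\[2pt] \big(0,\ \sqrt{(N_0-K^2)/(N_0-1)}\,\chi\big)&\text{otherwise.}\end{cases}$$

Then $XX^T=I$. Take $Y=[I_r\ 0]\in\mathbb R^{r\times M}$ and $G_0=[I_r\ 0]^T$, so that $W_0=(1+\lambda)UV^T$. Project onto the active features. Only rows of type 1 are relevant, and the parameters are as stated.

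Write $\ell=|\Omega|$. Let $z_t=\sqrt{N_0}\,\xi_{t1}/K$ if observation $t$ has type 1 and lies in the first column, and let $z_t=0$ otherwise. Let $B\in\{\pm1\}^{\ell\times d}$ have rows $\chi_t$. Its entries are independent signs, independent of $z$.

If $Bg=z$, replacing the first column of $G_0$ by $(0,g)$ preserves feasibility. It changes $f$ by at most $|g|+\lambda\|g\|_1-1-\lambda$. It therefore suffices to find such a $g$ with $|g|+\lambda\|g\|_1\le1$.

Put $\tau=40\lambda$. The bound on $\lambda$ gives $\tau\|z\|_\infty\le1$. Since $\mathbb E|z|^2=\ell/(MK^2)$, for small $c$ we have $\tau^2|z|^2\le\frac12\log d$ with probability at least $0.9$. Fix such a $z$ and define

$$g^\circ_\beta=\frac1{\tau d}\prod_{t=1}^\ell(1+\tau z_tB_{t\beta})\ \ge0,\qquad\beta\in[d].$$

Independence of the signs gives

$$\mathbb E\|g^\circ\|_1=\frac1\tau,\qquad\mathbb E\,Bg^\circ=z,\qquad\mathbb E|g^\circ|^2\le\frac{e^{\tau^2|z|^2}}{\tau^2d}\le\frac1{\tau^2\sqrt d}.$$

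The columns of $B$ are independent, so $u=z-Bg^\circ$ satisfies $\mathbb E|u|^2\le\ell\,\mathbb E|g^\circ|^2$.

For $c\le1/8$, the assumption on $d$ implies $\ell\le\lambda^2\sqrt d/2$. Hence

$$\mathbb E\big(\lambda\|g^\circ\|_1+|g^\circ|+3|u|\big)\le\frac1{40}+\frac{4\sqrt\ell}{40\lambda d^{1/4}}<\frac1{10}.$$

The quantity in parentheses is thus at most $1$ with probability at least $0.9$. Also $\mathbb E\|BB^T-dI\|_F^2\le\ell^2d\le d^2/40$, so $BB^T\succeq\frac d2I$ with probability at least $0.9$.

On these events take $g=g^\circ+B^\dagger u$. Then $Bg=z$ and $|B^\dagger u|\le\|B^\dagger u\|_1\le\sqrt2\,|u|$. Therefore $|g|+\lambda\|g\|_1\le1$. The three events hold together with probability at least $0.7$. ∎

## 3 Comparison with Single Penalties

We now apply Theorem 1 to side information made of one categorical variable and many dense features.

Let $r\le k\le h\le d$, where $h\ge2$ and $d$ is a power of two. Let $0<\varepsilon\le1$. Index the rows of $F$ by a type in $\{0,1\}$, a category $\iota\in[h]$, and a vector $\chi$ among the rows of a $d\times d$ Hadamard matrix and their negatives. Set

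$$Xx=\begin{cases}\big(\sqrt{2h}\,e_\iota,\ \varepsilon\chi\big)&\text{for type }1,\\[2pt] \big(0,\ \sqrt{2-\varepsilon^2}\,\chi\big)&\text{for type }0,\end{cases}\qquad Y=X.$$

These features are orthonormal, and $\mu_{XY}\le2$.

**Theorem 3.** *With these features, let $G_0$ be any rank-$r$ matrix supported on a $k\times k$ block of categorical features. Suppose that the rows of its singular vector matrices have squared norms at most $\mu r/k$, where $1\le\mu\le k/r$.*

*(i) With $\lambda=\sqrt r/k$, program (1) recovers $G_0$ with probability at least $1-\delta$ if*

$$|\Omega|\ge C\mu\Big(\frac{rh^2}k+\varepsilon^2hk\Big)\log\frac d\delta.$$

*(ii) Let $|\Omega|\le\frac18\min(h^2,\varepsilon^2d)$. With probability at least $3/4$, none of $\|G\|_1$, $|\operatorname{supp}G|$, $\|X^TGY\|_*$ and $\operatorname{rank}G$ has $G_0$ as its unique minimizer under the constraints of (1).*

*Proof.* (i) Project onto the categorical features. Only rows and columns of type 1 are relevant, so $D=2h$ and $K=\varepsilon$. We have

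$$|U^Tx|^2,\ |V^Ty|^2\le2\mu rh/k,\qquad|\Gamma y|^2,\ |\Gamma^Tx|^2\le2hk,\qquad|x^T\Gamma y|\le2h.$$

Thus $M=8\mu rh/k$ is admissible, and $\nu\le16\mu(rh^2/k+\varepsilon^2hk)$. Since $ab\nu$ is polynomially bounded in $d$, Theorem 1 gives the claim.

(ii) Fix $(\alpha,\beta)\in S$. An observation involves this coefficient with probability $1/(4h^2)$. With probability at least $31/32$, none does. Setting the coefficient to zero then preserves feasibility and reduces both $\|G\|_1$ and the support size.

For the nuclear norm, let $\chi_t,\chi_t'$ be the sign vectors of the row and column of observation $t$, and put $z_t=x_t^TFy_t$. The matrices $\chi_t\chi_t'^T$ are pairwise orthogonal, except with probability at most $|\Omega|^2/(2d^2)\le1/128$. Moreover $z_t\ne0$ only if both types are 1. So the matrix

$$G'=\frac1{\varepsilon^2d^2}\sum_tz_t\,\chi_t\chi_t'^T,$$

placed on the block of dense features, is feasible. Since $\mathbb E|z_t|\le\|F\|_F$,

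$$\mathbb E\|X^TG'Y\|_*\le\frac{|\Omega|\,\|F\|_F}{\varepsilon^2d}\le\frac18\|F\|_*.$$

Hence $\|X^TG'Y\|_*<\|F\|_*$ except with probability at most $1/8$.

Finally, $|\Omega|<d$, so some nonzero $g$ supported on the dense features is orthogonal to every $Yy_t$. For any nonzero $u$ in the column space of $G_0$, the matrix $G_0+ug^T$ is feasible and has rank at most $r$. The three exceptional probabilities sum to less than $1/4$. ∎

The table gives two choices of parameters, with $\delta$ constant.

| Parameters | Entries sufficient for (1) | All four single objectives fail up to |
|---|---|---|
| $\varepsilon=1,\ k=\lceil\sqrt{rh}\rceil,\ h^2\le d<2h^2$ | $O(\mu\sqrt r\,h^{3/2}\log h)$ | $h^2/8$ |
| $\varepsilon^2=1/h,\ k=h,\ h^3\le d<2h^3$ | $O(\mu rh\log h)$ | $h^2/8$ |

In the first row, the dense features are independent of the categorical ones. In the second, they are weak on the rows and columns that carry the signal. There (1) comes within a factor $O(\mu\log h)$ of the $r(2h-r)$ degrees of freedom of $G_0$, while the bound of [1] is at least of order $rh^3$.
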